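\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\setlist{itemsep=1pt,topsep=3pt}

\newtheorem{claim}{Claim}
\newtheorem*{namedinner}{\namedtext}
\newenvironment{named}[1]{\def\namedtext{#1}\namedinner}{\endnamedinner}
\newcommand{\Ot}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Factor}{\textsc{PlanarFactor}}

\title{Exact Weighted Matching and Maximum Cut in Planar Networks:\\
Polynomial, but Not Near-Linear, in the Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Work on planar networks in the CONGEST model aims at algorithms whose number of rounds is
near-linear in the hop diameter $D$. Given certain distance labels, $D\cdot n^{o(1)}$ rounds are now
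known to suffice for exact maximum flow and for directed shortest paths with negative
weights~\cite{S26a}. We prove that this goal cannot be reached for several other classical problems
that are solvable in polynomial time on planar graphs. There is a constant $c>0$ such that no
randomized algorithm solves any of the following exactly in $O(D\cdot n^{c})$ rounds on planar
networks: maximum cut, even without weights; minimum-weight perfect matching, even with weights in
$\{0,1,2,3\}$; maximum-weight matching; minimum $T$-join; and shortest paths in undirected networks
with negative weights and no negative cycle. The bound is unconditional, and our constant $c$ is very
small. Its proof encodes an iterated address function, which needs polynomially many rounds of
interaction, as reachability in a narrow layered digraph, and then removes the crossings of this
digraph with negative edges. We also show that all these problems, with integer weights of polynomial
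size, take $\Ot(D^3)$ rounds. That algorithm is deterministic given a planar embedding and uses
unbounded local computation.
\end{abstract}

\section{Introduction}

\subsection{Matchings, joins and cuts in planar networks}

A CONGEST algorithm runs on the graph that it has to process. The $n$ vertices start with the weights
of their own edges, exchange $O(\log n)$ bits per edge and round, and are not charged for local work.
We write $D$ for the diameter of the network in hops. A global problem needs $\Omega(D)$ rounds, and
the central goal of the work on planar networks, as formulated in~\cite[Sec.~1.1]{LTY26}, is to match
this bound up to polylogarithmic factors.

We study four kinds of problems in undirected planar networks.
\begin{itemize}
\item \emph{Weighted matching} asks for a perfect matching of least weight, or for a matching of
  greatest weight.
\item \emph{Minimum $T$-join} asks for an edge set of least weight whose vertices of odd degree are
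  exactly those of a given set $T$.
\item \emph{Shortest path with negative weights} asks for the least weight of a simple path between
  given vertices $s$ and $t$, when no cycle has negative weight. A single negative edge is not a
  cycle, so this is not a special case of the directed problem.
\item \emph{Maximum cut} asks for a partition of the vertices into two sides that maximizes the weight
  of the edges between them.
\end{itemize}
All four reduce to matching in non-bipartite graphs, the last one by planar duality~\cite{H75}, and so
have polynomial sequential algorithms. An algorithm for the \emph{value} tells the optimum to every
vertex. An algorithm for a \emph{solution} tells every vertex its edges in the solution, or its side of
the cut.

\subsection{Previous work on planar networks}

Table~\ref{tab:previous} collects the related bounds. Exact shortest paths were first computed in
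$\Ot(D^2)$ rounds~\cite{LP19}, and so was exact maximum flow~\cite{ADPW25}. Directed reachability
takes $\Ot(D)$ rounds~\cite{P20}, as do approximate directed distances~\cite{LTY26}. Under a hypothesis
modelled on the labels of~\cite{LTY26}, the paper~\cite{S26a} obtains $\Ot(D)$ rounds for exact directed
shortest paths and for undirected minimum $st$-cuts, and $D\cdot n^{o(1)}$ rounds for maximum flow and
for directed shortest paths with negative weights.

For matching, the bounds in terms of $D$ that we know concern unweighted bipartite graphs. The
algorithm of~\cite{IKNS22} for small treewidth gives $\Ot(D^7)$ rounds, and $\Ot(D^2)$ rounds are
announced in~\cite[Sec.~10.7.1]{S26b}. On the negative side, the weighted diameter needs nearly $n$
rounds in planar networks of constant hop diameter~\cite{ACK20}, so its complexity is not governed by
$D$ at all. For the problems above we know of no earlier upper bound that is polynomial in $D$ and
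$\log n$, and of no lower bound that excludes $\Ot(D)$.

\begin{table}[t]\centering\small
\begin{tabular}{>{\raggedright\arraybackslash}p{0.5\textwidth}ll}
\toprule
Problem & Rounds & \\
\midrule
Directed reachability & $\Ot(D)$ & \cite{P20}\\
Directed shortest paths, nonnegative weights & $\Ot(D)$ & \cite{S26a}\\
Directed shortest paths, negative weights & $D\cdot n^{o(1)}$ & \cite{S26a}\\
Minimum $st$-cut, undirected & $\Ot(D)$ & \cite{S26a}\\
Maximum matching, bipartite, unweighted & $\Ot(D^2)$ & \cite{S26b}\\
Weighted diameter, constant $D$ & $\tilde\Omega(n)$ & \cite{ACK20}\\
\bottomrule
\end{tabular}
\caption{Previous bounds on planar networks. Those of~\cite{S26a} assume its Label Hypothesis.}
\label{tab:previous}
\end{table}

\subsection{Results}

We prove a lower bound and an upper bound for each of the problems (Table~\ref{tab:results}).

\begin{table}[t]\centering\small
\beg\def\x{}\fi\iffalse\fi
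\end{table}

\begin{named}{Lower Bound Theorem}
There is a constant $c>0$ such that, for each of the following problems, no CONGEST algorithm computes
the optimal value, or an optimal solution, in $O(D\cdot n^{c})$ rounds on all planar networks:
\begin{enumerate}[(a)]
\item shortest $st$-path with weights in $\{-1,0,\dots,n\}$ and no negative cycle;
\item minimum $T$-join with weights in $\{0,\dots,n\}$;
\item minimum-weight perfect matching with weights in $\{0,1,2,3\}$, and maximum-weight matching with
  integer weights of size $O(n)$;
\item maximum cut without weights.
\end{enumerate}
This holds for algorithms that err with probability $1/3$, share random bits and know a planar
embedding.
\end{named}

Since $D\le n$, the theorem excludes $O(D^{1+c})$ rounds as well as $D\cdot n^{o(1)}$ rounds. Part~(a)
shows that the result of~\cite{S26a} on negative weights has no undirected counterpart. Part~(d) shows
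that its result on minimum cuts has none for maximum cuts, although both problems are reduced to the
dual graph.

\begin{named}{Upper Bound Theorem}
In a planar network with integer weights of polynomial size, the value and a solution of each problem
in the Lower Bound Theorem, weighted maximum cut included, can be computed in $\Ot(D^3)$ rounds. The
algorithm is deterministic once the vertices know a planar embedding. Its local computation is not
polynomial.
\end{named}

So the complexity of these problems is bounded by a polynomial in $D$ and $\log n$, and the exponent of
$D$ lies strictly above~$1$.

\subsection{How the proofs fit together}

\paragraph{A function that needs many rounds.} Our hard networks have little bandwidth and a high
latency. A fast algorithm on them gives a two-party protocol with few bits \emph{and} few rounds. The
Round Lemma shows that an iterated address function has no such protocol. We prove this for decision
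trees by a concavity argument, and transfer it to protocols with the lifting theorem of~\cite{CFKMP21}.

\paragraph{From the function to reachability.} The Reachability Lemma is the technical core. It
evaluates the function by a path in a layered digraph whose layers are polynomially smaller than the
input of the function. The path cannot afford to remember its stack of addresses. It stores half of the
stack in its position and guesses the other half at every step as its velocity. Each address is
computed once before its use and once after it, and convexity forces all guesses in between to be
right. Recomputing a value in order to discard it is the idea of Bennett's reversible
simulation~\cite{B89}, and paths made unique by convexity go back to~\cite{B46,H03}. The new step is
that all levels of the recursion share one position, at a constant factor in width per level. The
closest earlier results are the streaming lower bounds for reachability of~\cite{GO16,CKPSSY21}. They
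stop below $\log n$ passes (see~\cite[Sec.~1.3]{HLMT26}), which is too few for our purpose.

\paragraph{From reachability to planar networks.} Directed reachability is easy in planar networks, so
the crossings of the digraph have to be simulated by other means. One negative undirected edge lets two
wires cross. It also lets a path turn back, but a shortest path never profits from that. Weights were
used for a similar purpose in the proof that planar minimum-weight perfect matching is
NL-hard~\cite{K11}. We then reduce the diameter with a tree as in~\cite{PR00,DHK12}, and reach maximum
cut through the weighted face-disjoint graph, following~\cite{S26a}.

\paragraph{The upper bound.} We run a dynamic program over pieces with $k=\Ot(D)$ boundary vertices.
The table of a piece has $2^k$ entries. The Table Lemma shows that only $2^{\Ot(k^3)}$ tables can
occur, so a piece sends the index of its table. Summarizing a piece by its matchings follows the
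mimicking networks of~\cite{EV18}, and for unweighted matchings an encoding with $O(k^3)$ bits is noted
in~\cite{W23}. We handle weights by counting sign patterns of polynomials, a method close to the count
of representable matroids in~\cite{N18}.

\subsection{Verification and status}

All proofs are on paper. They rely on the published results stated in Section~\ref{sec:prelim} and do
not use the Label Hypothesis of~\cite{S26a}. We have made no attempt to optimize $c$. The lower bound
says nothing about unweighted matching or about bipartite matching.

Sections~\ref{sec:round} and~\ref{sec:reach} prove the Round Lemma and the Reachability Lemma.
Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:upper} proves the upper bound, and
Section~\ref{sec:open} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

Networks are connected and simple. Vertices have identifiers of $O(\log n)$ bits and know polynomial
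upper bounds on $n$ and on the absolute weights. A planar embedding is given by the cyclic order of the
edges at each vertex, and it can be computed in $\Ot(D)$ rounds~\cite{GH16}. An edge has two
\emph{darts}, one leaving each end. Paths and cycles are simple, $\Ot(\cdot)$ hides factors
polylogarithmic in $n$, logarithms have base~$2$, and $|\cdot|$ is the Euclidean norm of a vector. An
edge set decomposes into cycles and paths between its vertices of odd degree. So if no cycle is
negative, the least weight of an $\{s,t\}$-join is the least weight of an $st$-path.

\subsection{From protocols to decision trees}

A \emph{parallel decision tree} queries a set of input bits in each round, and its depth is its number
of rounds. For $f:\{0,1\}^N\to\{0,1\}$, the problem $f\circ\mathrm{IP}_b$ gives Alice strings
$x_1,\dots,x_N$ and Bob strings $y_1,\dots,y_N$ in $\{0,1\}^b$. They must evaluate $f$ on the $N$ inner
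products $\langle x_i,y_i\rangle\bmod2$. We use~\cite[Thm.~5.1]{CFKMP21} for this gadget.

\begin{named}{Lifting Theorem}
There is a constant $c_0$ such that the following holds for $N\ge2$ and $b\ge c_0\log N$. Let a
public-coin protocol with $r$ rounds and $C\le2bN$ bits solve $f\circ\mathrm{IP}_b$ with error at most
$1/3$ on every input. Then a randomized parallel decision tree of depth $O(r)$ with $O(C/b+1)$ queries
computes $f$ with error at most $1/3+2^{-\Omega(b)}$ on every input.
\end{named}

\subsection{Two algebraic facts}

We write $A[S]$ for a principal submatrix and $\triangle$ for the symmetric difference.
\begin{enumerate}[({A}1)]
\item \emph{Principal pivoting} (Tucker; see~\cite{T00}). If $A$ is a real square matrix and $A[S]$ is
  nonsingular, there is a matrix $A'$ with $\det A[S\triangle Z]=\det A[S]\cdot\det A'[Z]$ for all
  index sets $Z$.
\item \emph{Sign patterns}~\cite{W68,PR93}. A list of $M$ real polynomials of degree at most $\Delta$
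  in $v$ variables takes at most $(O(\Delta M))^v$ sign patterns in $\{-,0,+\}^M$.
\end{enumerate}

\subsection{The face-disjoint graph}\label{sec:fdg}

The graph $\hat G$ of~\cite[Sec.~3]{ADPW25}, recalled in~\cite[Sec.~2.3]{S26a}, has a node for each
vertex and for each corner of a plane graph $G$. Its edges in $E_S$ join a vertex to its corners. Its
edges in $E_R$ form one cycle for each face, through the corners of that face. For each edge $e$ of
$G$, one edge in $E_C$ joins the cycles of the two faces of $e$. The graph $\hat G$ is planar, has
$O(n)$ nodes and has diameter $O(D)$. The vertices of $G$ build and embed it in $O(1)$ rounds, and
simulate each of its rounds in $O(1)$ rounds.

\section{A function that needs many rounds}\label{sec:round}

Let $d=24$, and let $m$ be a power of two, a constant that we fix in Section~\ref{sec:size}. Put
$\Sigma=\{0,\dots,m-1\}$, with addition modulo $m$, and $K=m^{2d}=m^{48}$. The parameter $J$ tends to
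infinity, and $O(\cdot)$ may hide dependence on $m$.

An \emph{instance of level $0$} is a \emph{leaf}. It holds a vector of $J+1$ \emph{blocks}, each in
$\Sigma^{2d}$, and this vector is its \emph{value}. For $1\le j\le J$, an \emph{instance $I$ of level
$j$} consists of $K+1$ instances of level $j-1$: a \emph{selector} $I_*$, and a \emph{data instance}
$I_k$ for each $k\in\Sigma^{2d}$. The \emph{key} of $I$ is block $j$ of $\val(I_*)$, and
\[
  \val(I):=\val(I_*)+\val(I_{\mathrm{key}}).
\]
The \emph{relevant} leaves of $I$ are those of $I_*$ and of $I_{\mathrm{key}}$; a leaf is its own
relevant leaf. So $\val(I)$ is the sum of $2^j$ relevant leaves.

The function $f_J$ reads an instance of level $J$, with symbols written in binary, and returns the
parity of the first symbol of block $J+1$ of its value. It has $N$ input bits, where
$K^J\le N\le2^{O(J)}$. Let $b=\lceil c_0\log N\rceil=\Theta(J)$.

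\begin{named}{Round Lemma}
For all large $J$, a public-coin protocol that solves $f_J\circ\mathrm{IP}_b$ with error at most $1/3$
and at most $m^{32J}/J^2$ bits has more than $1.03^J$ rounds.
\end{named}

We first consider algorithms that query whole leaves, in rounds. An instance is \emph{resolved} once
all its relevant leaves have been queried. The answers determine whether this is the case: $I$ is
resolved exactly if $I_*$ is resolved, so that the key is known, and $I_{\mathrm{key}}$ is resolved.

\begin{claim}\label{cl:uniform}
Let the leaves of an instance $I$ of level $j$ be uniform and independent. Given answers that leave $I$
unresolved, the blocks $j+1,\dots,J+1$ of $\val(I)$ are jointly uniform.
\end{claim}

\begin{proof}
This is clear for $j=0$. Given the answers, the $K+1$ parts of $I$ are still independent. If $I_*$ is
unresolved, then by induction its blocks $j,\dots,J+1$ are jointly uniform. So its blocks after $j$ are
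uniform and independent of the key and of the data instances, and the sum is uniform in these blocks.
Otherwise $\val(I_*)$ and the key are fixed, $I_{\mathrm{key}}$ is unresolved, and induction applies to
it.
\end{proof}

Define $\alpha\in(0,1)$ by $K^\alpha=4/3$. The \emph{work} of an algorithm that queries $q_i$ leaves in
round $i$ is $\sum_iq_i^\alpha$.

\begin{claim}\label{cl:work}
A randomized algorithm that almost surely resolves a uniformly random instance of level $j$ has
expected work at least $(5/4)^j$.
\end{claim}

\begin{proof}
For $j=0$ one query is needed. Let $j\ge1$. Let $W_1$ be the expected work up to and including the
round in which the selector becomes resolved, and $W_2$ the expected work after it. An algorithm for
level $j-1$ can draw the data instances itself and use its input as the selector. By induction,
\[
  W_1\ge(5/4)^{j-1}.
\]
It can also draw the selector and $K-1$ data instances, and use its input as $I_{\mathrm{key}}$. So if
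$q_{i,k}$ leaves of $I_k$ are queried in round $i$, then
$\mathbb E\sum_iq_{i,\mathrm{key}}^\alpha\ge(5/4)^{j-1}$. Suppose that the selector is unresolved at
the start of round $i$. By Claim~\ref{cl:uniform} the key is then uniform, given the earlier answers
and the coins, which fix all $q_{i,k}$. By concavity, the conditional expectation of
$q_{i,\mathrm{key}}^\alpha$ is at most $(q_i/K)^\alpha=\frac34q_i^\alpha$. In later rounds we use
$q_{i,\mathrm{key}}\le q_i$. Hence
\[
  \tfrac34W_1+W_2\ge(5/4)^{j-1}.
\]
Adding a quarter of the first inequality gives $W_1+W_2\ge(5/4)^j$.
\end{proof}

\begin{proof}[Proof of the Round Lemma]
Let the protocol have $r$ rounds. The Lifting Theorem gives a tree of depth $O(r)$ with
$O(m^{32J}/J^2)$ queries and error at most $0.4$. Fix an input and one of its relevant leaves. Changing
the lowest bit of the first symbol of block $J+1$ in this leaf changes no key and flips $f_J$. A run
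that does not query this bit is wrong on one of the two inputs, so the tree queries the leaf with
probability at least $0.2$.

Run $5(J+1)$ independent copies of the tree in parallel. They miss one of the $2^J$ relevant leaves
with probability at most $2^J\cdot0.8^{5(J+1)}<1/2$, and for large $J$ they query at most
$m^{32J}=K^{2J/3}$ leaves per round. Repeat this until the instance is resolved. The expected work is
$O(r)\cdot(4/3)^{2J/3}$. By Claim~\ref{cl:work} it is at least $(5/4)^J$, and
$(5/4)/(4/3)^{2/3}>1.031$.
\end{proof}

\section{From the function to reachability}\label{sec:reach}

\begin{named}{Reachability Lemma}
The constant $m$ can be chosen so that the following holds for all large $J$. Every input of
$f_J\circ\mathrm{IP}_b$ defines a layered digraph with $L+1$ layers of $\omega$ vertices, a source in
the first layer and a sink in the last, such that:
\begin{enumerate}[(a)]
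\item the sink is reachable from the source if and only if the answer is $1$;
\item each pair of consecutive layers is assigned to one player, and the arcs between them depend only
  on that player's input;
\item $\omega L^2\le(m^{32}/2)^J$.
\end{enumerate}
The numbers $\omega$ and $L$, the source, the sink and the assignment do not depend on the input.
\end{named}

We describe the digraph as a nondeterministic program. Its vertices are the states of the program at
each time, and its arcs are the permitted steps. We use the constants
\[
  R=6d+7=151,\qquad g=2^{12},\qquad \rho=2^{10}m,\qquad Q=4R\rho^2+2,
\]
and the scales
\[
  \ell_j=6b\log m\cdot R^j,\qquad A_j=\rho^j,\qquad U_j=\ell_{j-1}A_j^2/g\quad(j\ge1).
\]
So $U_j$ is an integer and $U_{j+1}=R\rho^2U_j$. Note that $g>16R$ and $gdm^2+1\le\rho^2$.

\subsection{Windows and lines}

Time runs from $0$ to $\ell_J$, and \emph{step $\tau$} leads from time $\tau$ to time $\tau+1$. The
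whole interval is the \emph{root window}, of level $J$. A window $W$ of level $j\ge1$ has $\ell_j$
steps and is divided into $R$ \emph{slots} of $\ell_{j-1}$ steps. The first and the last slot are
\emph{free}. Between them, $3d+3$ \emph{guards} alternate with $3d+2$ \emph{calls}, so each call lies
between two guards. Each call is a window of level $j-1$. Call number $2d+2$ is \emph{moving}, and the
others are \emph{flat}.

Every window has a set of \emph{lines}, which are affine functions from its times to $\mathbb Z^d$. We
write $u_\lambda$ for the velocity of the line $\lambda$. The only line of the root is the zero
function. Let $\lambda$ be a line of a window $W$ of level $j$, let a slot of $W$ start at time
$\sigma$, and let $p,q\in\Sigma^d$, read as integer vectors. On this slot define
\[
  \lambda[p,q](\tau):=\lambda(\tau)+A_j\bigl(\ell_{j-1}\,p+(\tau-\sigma)(q-p)\bigr).
\]
The lines of a call are all the $\lambda[p,q]$. So a line of a window of level $j$ is given by a pair
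$(p_i,q_i)$ for each $i\in\{j+1,\dots,J\}$.

\begin{claim}[separation]\label{cl:sep}
Let $\lambda$ and $\mu$ be lines of a window $W$ of level $j$ with different sequences of pairs. Then
$|u_\lambda-u_\mu|\ge A_{j+1}/2$, or $|\lambda(\tau)-\mu(\tau)|\ge\ell_jA_{j+1}/2$ at all times $\tau$
of $W$.
\end{claim}

\begin{proof}
Let $i>j$ be the largest index at which the pairs differ. Suppose that $q_i-p_i$ differs in some
coordinate. There the velocities differ by at least $A_i-\sum_{i'<i}2mA_{i'}\ge A_i/2$. Otherwise $p_i$
differs in some coordinate, and the terms of level $i$ differ there by at least $\ell_{i-1}A_i$ at all
times. A term of level $i'<i$ lies in $[0,m\ell_{i'-1}A_{i'}]$, and these bounds sum to at most
$\ell_{i-1}A_i/2$.
\end{proof}

Each line $\lambda$ of a window of level $j$ names an instance $I(\lambda)$ of level $j$. The line of
the root names the input. On a flat call, $\lambda[p,q]$ names the selector of $I(\lambda)$. On the
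moving call, it names the data instance of $I(\lambda)$ with index $(p,q)\in\Sigma^{2d}$.

Each window also has a \emph{target}, which is one of the symbol positions of a value. The target of
the root is the first symbol of block $J+1$. In a window $W$ of level $j$:
\begin{itemize}
\item the calls $1,\dots,2d$ have the $2d$ symbols of block $j$ as targets, in order;
\item the calls $2d+1$ and $2d+2$ have the target of $W$;
\item the last $d$ calls have the last $d$ symbols of block $j$ as targets, in order.
\end{itemize}
The \emph{correct result} of $W$ for $\lambda$ is the symbol of $\val(I(\lambda))$ at the target of
$W$.

\subsection{The program}

At time $\tau$ the state holds a \emph{position} $x_\tau\in\mathbb Z^d$, an integer \emph{energy}
$E_\tau$ and some small registers. It does not hold a line. Step $\tau$ has a \emph{velocity}
$v_\tau=x_{\tau+1}-x_\tau$, and it \emph{lies on} the line $\mu$ if $x_\tau=\mu(\tau)$ and
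$v_\tau=u_\mu$. For a line $\mu$ put
\[
  \Phi_\mu(\tau):=E_\tau-2\langle u_\mu,x_\tau\rangle+\tau|u_\mu|^2 .
\]
A \emph{run} obeys the following rules.
\begin{enumerate}[(P1)]
\item \emph{Motion.} It starts with $x_0=0$ and $E_0=0$. Every step guesses $v_\tau\in\mathbb Z^d$ and
  sets $E_{\tau+1}=E_\tau+|v_\tau|^2$. The energy never exceeds $U_{J+1}$.
\item \emph{Guards.} A guard of a window $W$ of level $j$ guesses a \emph{point} $p\in\Sigma^d$ and a
  \emph{reading} $z\in\mathbb Z_Q$ at its start. For each of its steps $\tau$ there must be a line
  $\mu$ of $W$ such that the step lies on $\mu[p,p]$ and
  $\lfloor\Phi_\mu(\tau)/U_j\rfloor\equiv z\pmod Q$. The point is forgotten when the guard ends. The
  reading is kept until the next guard of $W$.
\item \emph{Norms.} Each call has a \emph{claimed norm} $\nu$, which is $0$ for a flat call. If the
  guards before and after the call have the readings $z$ and $z'$, then
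  $z'-z\equiv g\nu$ or $z'-z\equiv g\nu+1\pmod Q$.
\item \emph{Results.} Each call returns a result in $\Sigma$, which is processed in the next guard. Let
  $p$ be the point of that guard, and let $1\le i\le d$. The result of call $i$ must equal $p_i$. The
  result $y_i$ of call $d+i$ adds $(y_i-p_i)^2$ to a counter that starts at $0$, and the final count is
  the claimed norm of the moving call. The results of the calls $2d+1$ and $2d+2$ are added modulo $m$,
  and their sum is the result of $W$. The result of call $2d+2+i$ must equal $p_i$.
\item \emph{Leaves.} A window of level $0$ guesses a residue $z$ modulo $4U_1+1$. Each of its steps
  $\tau$ must lie on a line $\mu$ of the window with $\Phi_\mu(\tau)\equiv z$. This line is unique by
  Claim~\ref{cl:sep}. The $2b\log m$ steps of the middle third evaluate, term by term, the $\log m$
  inner products that encode the target symbol. An odd step copies one of Alice's bits into a register,
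  and the next step multiplies it with the matching bit of Bob and adds the product to a partial sum.
  Each step takes its bit from the leaf $I(\mu)$ of its own line $\mu$. The symbol obtained is the
  result.
\end{enumerate}
The run \emph{accepts} if the result of the root is odd. By (P1), for every line $\mu$,
\begin{equation}\label{eq:phi}
  \Phi_\mu(\tau+1)-\Phi_\mu(\tau)=|v_\tau-u_\mu|^2 .
\end{equation}

\subsection{Completeness and soundness}

The \emph{excess} of a run over a line $\lambda$ of $W$ is $\sum_{\tau}|v_\tau-u_\lambda|^2$, summed
over the steps of $W$.

\begin{claim}[completeness]\label{cl:complete}
Let $\lambda$ be a line of a window $W$ of level $j$. Start $W$ at a position on $\lambda$, with any
energy, and ignore the bound on the energy. Then $W$ can be run so that it ends on $\lambda$, returns
the correct result for $\lambda$, and has excess at most $U_{j+1}$ over $\lambda$.
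\end{claim}

\begin{proof}
For $j=0$, follow $\lambda$; then $\Phi_\lambda$ is constant. Let $j\ge1$, and let
$(a,y)\in\Sigma^d\times\Sigma^d$ be the key of $I(\lambda)$. The two free slots follow $\lambda[0,a]$
and $\lambda[y,0]$. The guards before the moving call have the point $a$ and follow $\lambda[a,a]$, and
those after it have the point $y$ and follow $\lambda[y,y]$. A call between guards with points $p$ and
$q$ is run by induction for $\lambda[p,q]$. Then (P4) holds, the result of $W$ is correct, and every
claimed norm is $|q-p|^2$.

In a guard $\Phi_\lambda$ is constant, which determines its reading. In a call, the vectors
$v_\tau-u_{\lambda[p,q]}$ sum to zero. So by~\eqref{eq:phi}, $\Phi_\lambda$ grows by
$\ell_{j-1}A_j^2|q-p|^2=g|q-p|^2U_j$ plus the excess of the call, which lies in $[0,U_j]$. This
gives~(P3). Every slot contributes at most $(gdm^2+1)U_j\le\rho^2U_j$ to the excess of $W$, and
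$R\rho^2U_j=U_{j+1}$.
\end{proof}

A run is \emph{close} to a line $\lambda$ of a window $W$ of level $j$ if its excess over $\lambda$ is
at most $4U_{j+1}$ and $|x_\tau-\lambda(\tau)|\le\ell_jA_{j+1}/4$ at all times of $W$. In that case,
call a step of $W$ \emph{fast} if $|v_\tau-u_\lambda|\ge A_{j+1}/2$. The number of fast steps is at most
\begin{equation}\label{eq:fast}
  16U_{j+1}/A_{j+1}^2=16\ell_j/g<\ell_j/R .
\end{equation}

\begin{claim}[closeness passes to a call]\label{cl:pass}
Let a run be close to a line $\lambda$ of a window $W$ of level $j\ge1$. Let a call $S$ of $W$ lie
between guards with points $p$ and $q$, and let its claimed norm satisfy $\nu\le|q-p|^2$. Then
$\nu=|q-p|^2$, and the run is close to the line $\lambda[p,q]$ of $S$.
\end{claim}

\begin{proof}
\emph{Exact steps.} Consider a step of one of the two guards, and its line $\mu$ from~(P2). We call the
step \emph{exact} if $\mu=\lambda$. Its position is within
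$\sqrt d\,m\ell_{j-1}A_j<\ell_jA_{j+1}/4$ of $\mu(\tau)$ and within $\ell_jA_{j+1}/4$ of
$\lambda(\tau)$. So by Claim~\ref{cl:sep} a step that is not exact is fast. By~\eqref{eq:fast}, there
are an exact step $\tau_1$ in the first guard and an exact step $\tau_2$ in the second.

\emph{The readings.} Put $e_\tau=v_\tau-u_\lambda$ and
$F=\Phi_\lambda(\tau_2)-\Phi_\lambda(\tau_1)=\sum|e_\tau|^2$. Here and below, sums run over
$\tau_1\le\tau<\tau_2$. Since $0\le F\le4U_{j+1}$, the integer
$\lfloor\Phi_\lambda(\tau_2)/U_j\rfloor-\lfloor\Phi_\lambda(\tau_1)/U_j\rfloor$ lies in $[0,Q-1]$. So do
$g\nu$ and $g\nu+1$. By (P2) and (P3) the integer equals one of them, and hence
\[
  F<(g\nu+2)\,U_j .
\]

\emph{Convexity.} Put $\delta=A_j(q-p)$. The positions at $\tau_1$ and $\tau_2$ are known exactly, and
they give $\sum e_\tau=\ell_{j-1}\delta$. Expanding the squares, we obtain
\[
  F-\ell_{j-1}|\delta|^2=\sum_{\tau\in S}|e_\tau-\delta|^2
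  +\sum_{\tau\notin S}\bigl(|e_\tau|^2-2\langle e_\tau,\delta\rangle\bigr).
\]
A step outside $S$ belongs to a guard, so $e_\tau=0$ or $|e_\tau|\ge A_{j+1}/2\ge4|\delta|$. Its term is
therefore at least $|e_\tau|^2/2$. As $\ell_{j-1}|\delta|^2=g|q-p|^2U_j$, it follows that
\[
  0\le\sum_{\tau\in S}|e_\tau-\delta|^2+\sum_{\tau\notin S}|e_\tau|^2
  <2\bigl(g(\nu-|q-p|^2)+2\bigr)U_j .
\]
For $\nu<|q-p|^2$ the right side is negative. So $\nu=|q-p|^2$, and the middle expression is less than
$4U_j$. This bounds the excess over $\lambda[p,q]$. At a time $\tau$ of $S$, the vector
$x_\tau-\lambda[p,q](\tau)$ is a sum of at most $2\ell_{j-1}$ of the vectors that are squared in the
middle expression. By Cauchy--Schwarz its norm is at most $\sqrt{8\ell_{j-1}U_j}\le\ell_{j-1}A_j/4$.
\end{proof}

\begin{claim}[soundness]\label{cl:sound}
If a run is close to a line $\lambda$ of a window $W$, then $W$ returns the correct result for
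$\lambda$.
\end{claim}

\begin{proof}
Let $W$ have level $0$. By Claim~\ref{cl:sep}, a step that lies on another line is fast.
By~\eqref{eq:fast}, the first and the last third of $W$ each contain a step on $\lambda$. Between these
two steps $\Phi_\lambda$ grows by at most $4U_1$, and by a multiple of $4U_1+1$, so it is constant.
By~\eqref{eq:phi} all steps of the middle third lie on $\lambda$, and they all read the leaf
$I(\lambda)$.

Let $W$ have level $j\ge1$, and let $(a,y)$ be the key of $I(\lambda)$. A flat call has $\nu=0$, so
Claim~\ref{cl:pass} applies to it: its two guards have the same point, and by induction it returns its
target symbol of the selector of $I(\lambda)$. So the guards before the moving call have a common point
$p$, and those after it have a common point $q$. By~(P4), $p=a$ and $q=y$, and the claimed norm of the
moving call is $|y-a|^2$. Now Claim~\ref{cl:pass} applies to the moving call as well. By induction it
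returns its target symbol of the data instance with index $(a,y)$. So the sum in (P4) is correct.
\end{proof}

\subsection{Proof of the Reachability Lemma}\label{sec:size}

By (P1) and Cauchy--Schwarz, every run has $|x_\tau|\le\sqrt{\ell_JU_{J+1}}=\ell_JA_{J+1}/64$. So every
run is close to the line of the root, and by Claim~\ref{cl:sound} it returns the correct result. A run
exists by Claim~\ref{cl:complete}, since the energy is the excess over that line. We add a last layer,
whose sink has an arc from every accepting state, and we pad all layers to the same size with isolated
vertices. This proves~(a), with $L=\ell_J+1=O(J\cdot R^J)$. A step reads at most one input bit, and the
time decides whose bit it is. This proves~(b).

The position takes at most $(\ell_JA_{J+1})^d$ values and the energy at most $\ell_JA_{J+1}^2$. While a
call is running, its parent window keeps a reading, a counter and one symbol, which take at most
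$Q\cdot dm^2\cdot m$ values together. The registers of the current guard or leaf window take $O(J)$
further values. Hence
\[
  \omega\le J^{O(1)}\bigl((R\rho)^d\cdot R\rho^2\cdot Qdm^3\bigr)^J\le J^{O(1)}\bigl(C_0m^{31}\bigr)^J ,
\]
where $C_0$ does not depend on $m$; the exponent is $24+2+2+3$. Every $m\ge4R^2C_0$ gives~(c).\qed

\section{The lower bound}\label{sec:lower}

We draw the digraph of the Reachability Lemma in a weighted grid, add a tree that makes the diameter
small, and show that the resulting network is hard. The input affects only the weights of this network.

\subsection{The strip}

Put $\Lambda=(4\omega-1)L$ and $h=2\omega+2\Lambda+2$. The \emph{strip} $H$ is made from a grid with
$h$ rows. Its vertical edges have weight $1$. The space between two consecutive columns is a
\emph{stage}, and it has a \emph{toll} of $0$ or $1$. An edge across a stage is \emph{open} if its
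weight is the toll, and \emph{closed} if its weight is the toll plus $1$. Horizontal edges are closed in
the top $\Lambda+1$ rows and in the bottom $\Lambda+1$ rows. In the $2\omega$ middle rows they are open,
unless we say otherwise.

A \emph{crossing} of two adjacent rows is placed in a stage of toll $1$. It subdivides both horizontal
edges, gives the four halves the weight $1$, and joins the two new vertices by an edge of weight $-1$.
Passing through it costs $1$ with a change of row, and $2$ without.

For each of the $L$ pairs of consecutive layers there is a \emph{segment} of $4\omega-1$ stages of toll
$1$. At its left end, the upper $\omega$ middle rows start the \emph{old wires}, one for each vertex of
the first layer of the pair. The lower $\omega$ middle rows start the \emph{new wires}, one for each
vertex of the second. A wire runs to the right, changing its row at crossings. The first stage closes
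the edges of the new wires. Then follow $2\omega-1$ pairs of stages. For each old wire that runs
directly above a new wire, the first stage of the pair has a diagonal edge from the old wire on the left
to the new wire on the right, and the second stage has a crossing of the two. The diagonal is open if
the digraph has the corresponding arc, and closed otherwise. After $2\omega-1$ such rounds every old
wire has crossed every new wire exactly once. So the new wires end in the upper rows, in their original
order.

We place the segments from left to right, separated by \emph{gaps} of $2^Jh$ stages of toll $0$. At
both ends we add at least $\Lambda+1$ stages of toll $0$ with all edges closed, so that the number of
columns is a power of two. The vertex $s$ is the start of the old wire of the source in the first
segment, and $t$ is the end of the new wire of the sink in the last. The tolls sum to $\Lambda$. The
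strip is planar, and each inner face has at most six edges. Its \emph{border} is the boundary of its
outer face.

\begin{named}{Strip Lemma}
In $H$, every cycle and every path between two grid vertices has nonnegative weight. Every path from
$s$ to the border has weight greater than $\Lambda$. Every $st$-path has weight at least $\Lambda$, and
one of weight $\Lambda$ exists if and only if the sink is reachable. Such a path avoids the border.
\end{named}

\begin{proof}
A \emph{passage} is a path between two grid vertices with no grid vertex inside. Cycles, and paths
between grid vertices, split into passages. A passage across a stage weighs at least the toll. A passage
that ends in its own column weighs $1$; it is a vertical edge or it turns back in a crossing. This
proves the first statement. A path from $s$ to the border uses $\Lambda+1$ vertical edges in the outer
rows, or $\Lambda+1$ closed edges at one end, which proves the second.

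An $st$-path crosses all stages of toll $1$, so it weighs at least $\Lambda$. In case of equality it
crosses each of them once, by a passage of weight $1$, and all its other passages are open edges of
gaps. These edges form disjoint horizontal paths, on which a simple path cannot turn back. So the path
moves from left to right along wires and open diagonals. In each segment it enters on an old wire, since
the new wires start with closed edges. It must leave on a new wire, in order to enter the next segment
or to reach $t$. So it takes exactly one open diagonal in each segment, and these diagonals form a path
from the source to the sink. Conversely, every such path of the digraph gives an $st$-path of weight
$\Lambda$.
\end{proof}

\subsection{The highway}

Take a complete binary tree whose leaves are the top vertices of the columns, in order, and replace each
of its edges by a path with $2h$ inner vertices. The lower $h$ of them \emph{belong} to the child and
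the upper $h$ to the parent. The edge between the two halves is the \emph{middle edge}. We call this
tree the \emph{highway} and give its edges the weight $\Lambda+1$. Let $G$ be the strip together with
the highway. It is planar, with
\[
  h=O(\omega L),\qquad n=2^{O(J)},\qquad D=O(hJ).
\]

\begin{named}{Highway Lemma}
For all large $J$, no algorithm on $G$ lets $t$ decide in $1.02^Jh$ rounds, with error at most $1/3$,
whether the sink is reachable.
\end{named}

\begin{proof}
Alice and Bob simulate the algorithm in \emph{phases} of $h$ rounds, using their public coins as its
random bits. Each segment has weights that one player knows, and all other weights are fixed. We assign
the two vertices of a crossing to the column on their left.

Bob's \emph{zone} after $i$ phases consists of the columns within distance $ih$ of his segments. Let
$B_i$ contain the vertices of these columns, the tree nodes all of whose leaves are in the zone, and the
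path vertices that belong to such nodes. Define $A_i$ in the same way for Alice. The gaps are so long
that the two zones stay disjoint for $\lceil1.02^J\rceil$ phases. We maintain that after $i$ phases
Alice knows the states of all vertices outside $B_i$, and Bob those outside $A_i$. This holds for $i=0$.

The edges that leave $B_i$ are edges of the strip and $O(LJ)$ middle edges, since the zone is a union of
at most $L$ intervals. The parent above such a middle edge has a leaf in Bob's zone, so it is not in
$A_i$. Hence Bob knows the states of all $2h$ inner vertices of that path. They determine the messages
on the middle edge during the next $h$ rounds, and Bob sends these messages to Alice. She now lacks only
the messages on the strip edges that leave $B_i$. Within $h$ rounds these affect only columns within
distance $h$ of the zone and path vertices that belong to their leaves, all of which lie in $B_{i+1}$.
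So she can compute the new states outside $B_{i+1}$. The same is done with the roles exchanged. At the
end one of the players knows the output of $t$ and announces it.

The protocol solves $f_J\circ\mathrm{IP}_b$ in at most $2\lceil1.02^J\rceil+1$ rounds. It sends
\[
  O\bigl(1.02^J\cdot LJ\cdot h\log n\bigr)=O\bigl(1.02^JJ^2\omega L^2\bigr)\le m^{32J}/J^2
\]
bits, by part~(c) of the Reachability Lemma. For large $J$ this contradicts the Round Lemma.
\end{proof}

\subsection{Proof of the Lower Bound Theorem}

For each problem we derive from $G$ an embedded planar network $G'$ with $O(n)$ vertices and diameter
$O(D)$. The vertices of $G$ build $G'$ locally and simulate each of its rounds in $O(1)$ rounds. The
optimal value in $G'$ will tell whether the sink is reachable, after $O(1)$ sums over a breadth-first
tree. A solution gives the value by one more such sum. An algorithm with $O(D\cdot n^c)$ rounds would
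thus decide reachability on $G$ in $O(hJ\cdot2^{O(cJ)})$ rounds. For a small enough $c>0$ this
contradicts the Highway Lemma. We write $w$ for the weights of $G$.

\emph{(a) Shortest paths.} Take $G'=G$. Highway edges have weight $\Lambda+1$. So by the Strip Lemma no
cycle is negative, and the distance from $s$ to $t$ is $\Lambda$ exactly if the sink is reachable.

\emph{(b) Joins.} Let $E^-$ be the set of edges of weight $-1$, which is a matching. Use the weights
$|w|$, and let $T$ consist of $s$, $t$ and the ends of the edges in $E^-$. The map
$F\mapsto F\triangle E^-$ takes the $\{s,t\}$-joins to the $T$-joins, and the new weight of the image is
$w(F)+|E^-|$.

\emph{(c) Matchings.} We apply the construction of~\cite{F66} to the strip. Attach new vertices $s'$ and
$t'$ to $s$ and $t$, and split every vertex of degree more than $3$ into a path of vertices of degree
$3$, keeping the embedding. All added edges have weight $0$. The least weight of an $\{s',t'\}$-join in
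the resulting graph is the distance from $s$ to $t$ in $H$. Call its edges \emph{old} and negate their
weights. Replace each vertex of degree $3$ by a triangle and each vertex of degree $2$ by an edge, with
one old edge at each new vertex. Attach a pendant vertex to $s'$ and to $t'$. The new edges have weight
$0$.

A set of old edges extends to a perfect matching exactly if it omits the old edges at $s'$ and $t'$ and
an even number of old edges at every other replaced vertex. This says that its complement is an
$\{s',t'\}$-join. So the least weight of a perfect matching is the distance from $s$ to $t$ minus
$w(H)$. Now reattach the highway in the outer face, with weight $0$, and give each of its vertices
outside the strip a pendant neighbour, also with weight $0$. No perfect matching uses a highway edge.
Adding $2$ to all weights puts them into $\{0,1,2,3\}$ and shifts the optimum by $|V(G')|$. Finally,
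replacing each weight $x$ by $4|V(G')|-x$ turns the perfect matchings of least weight into the matchings
of greatest weight.

\emph{(d) Cuts.} Fix an $st$-path $P$ of $H$ that avoids the border and does not depend on the input.
Start from the face-disjoint graph $\hat G$ of Section~\ref{sec:fdg}. For an edge $e$ of $H$ that is not
on the border, give its $E_C$ edge the weight $w(e)$ if $e\in P$, and $-w(e)$ otherwise. Give the $E_R$
edges of the inner faces of $H$ the weight $-13$. All other edges get weight $0$.

A maximum cut does not split the cycle of an inner face. Otherwise, moving the whole cycle to one side
would gain at least $26$ and lose at most $12$. So we are choosing a $2$-colouring of the inner faces of
$H$. Let $Z$ be the set of edges between inner faces of different colours. The cut has the weight
$w(P)-w(P\triangle Z)$. The set $Z$ has even degree at every vertex off the border. So $P\triangle Z$
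splits into cycles and paths with ends in $s$, $t$ or the border, one of which leads from $s$ to $t$ or
to the border. By the Strip Lemma, $w(P\triangle Z)\ge\Lambda$, and equality implies that the sink is
reachable. Conversely, if $P'$ is an $st$-path of weight $\Lambda$, then $P\triangle P'$ has even degrees
and avoids the border, so it is the set $Z$ of some colouring. Hence the maximum cut has weight
$w(P)-\Lambda$ exactly if the sink is reachable.

It remains to remove the weights. Replace an edge of weight $x$ by $14+x$ parallel paths with three
edges and $14$ parallel paths with two edges. A path of the first kind can contribute $3$ to the cut if
its ends are separated and $2$ if not. For the second kind these numbers are $1$ and $2$. So the paths
contribute $2(28+x)$, plus $x$ if the ends are separated. The resulting graph $G'$ is simple, planar and
unweighted.\qed

\section{The upper bound}\label{sec:upper}

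We solve one problem that contains all the others. In the \emph{factor problem}, every vertex has one of
four types, which requires its degree to be $1$, at most $1$, even, or odd. We call vertices of the
first two types \emph{matching vertices} and the others \emph{parity vertices}. The task is to find an
edge set of least weight that satisfies all vertices, or to report that there is none. The weights are
integers of absolute value at most $W=n^{O(1)}$.

\subsection{The decomposition}

Let $\mathcal T$ be a breadth-first tree. The \emph{tour} lists every dart once, as follows. At a vertex
$v$, go through the darts that leave $v$ in cyclic order, starting after the dart to the parent, or
anywhere at the root. List each dart, and after a dart to a child, list the tour of the child and then
the dart back to $v$. All darts learn their positions in $O(D)$ rounds from the sizes of the subtrees.
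The two darts of an edge outside $\mathcal T$ form a \emph{chord}. Contracting $\mathcal T$ leaves a
plane graph with one vertex, so no two chords interleave.

A set of darts is \emph{closed} if it contains both darts or no dart of each chord. For a set $P$ of
darts, $G_P$ is the subgraph formed by their edges. Its \emph{boundary} $\partial P$ consists of the
vertices of $G_P$ that are also an end of a dart outside $P$. A \emph{piece} is a closed set $P$ for
which $G_P$ is connected.

\begin{named}{Decomposition Lemma}
In $\Ot(D)$ rounds we can compute a rooted tree of pieces of height $O(\log n)$, whose root contains all
darts and whose leaves have fewer than $9$ darts. Every other piece is partitioned by its $O(\log n)$
children. For every piece $P$, both $|\partial P|$ and the diameter of $G_P$ are $O(D\log n)$. Every edge
lies in at most two graphs $G_P$ of each depth, and its ends know which.
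\end{named}

\begin{proof}
Let $P$ be a piece with $p\ge9$ darts, numbered $1,\dots,p$ in tour order. The \emph{size} of a chord
$(i,i')$ is $i'-i+1$. We find a closed range of numbers whose length is between $p/3$ and $2p/3$. If a
chord has such a size, take its range. Otherwise let $(i,i')$ be a smallest chord of size more than
$2p/3$, or $(0,p+1)$ if there is none. All chords inside it have size less than $p/3$. Take the
$\lceil p/3\rceil$ darts after $i$, which come before $i'$ since $p\ge9$, and extend this range to the
farthest end of a chord that starts in it. Split $P$ into the range and the rest, and split both parts
according to the connected components of their graphs. The resulting sets are the children of $P$.

A child has at most $2p/3$ darts, so the height is $O(\log n)$. A \emph{break} of a piece is a place
between two consecutive darts of the tour of which exactly one is in the piece. An interval of the tour
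has a connected graph, namely a subtree of $\mathcal T$ with some further edges attached, of diameter at
most $2D+2$. So passing to components creates no break, and a child has at most two breaks more than its
parent. Thus every piece is a union of $O(\log n)$ intervals. This bounds its diameter and the number of
its children.

For a vertex $v$, consider the interval from the tree dart that enters $v$ from its parent to the dart
that returns, or the whole tour if $v$ is the root. It contains all darts that leave $v$ and all tree
darts that enter $v$. If no break lies inside it, then it is contained in $P$ or disjoint from $P$. As
$P$ is closed, it follows that $v\notin\partial P$. A break lies inside the intervals of at most $D+1$
vertices, which form a root path. Hence $|\partial P|=O(D\log n)$.

The pieces of one depth are disjoint sets of darts, so each edge serves at most two of them, and they
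can work in parallel. Each piece elects a leader, builds a breadth-first tree of $G_P$ and broadcasts its
breaks, from which its darts obtain their numbers. The range is found by $O(1)$ aggregations, and the
components by flooding for $O(D\log n)$ rounds.
\end{proof}

\subsection{Tables}

A piece $P$ \emph{owns} the edges whose first dart in the tour lies in $P$. The children of $P$
partition its owned edges, and $P$ owns all edges at a vertex of $G_P$ outside $\partial P$. For
$X\subseteq\partial P$, let $F_P(X)$ be the least weight of a set of owned edges such that:
\begin{itemize}
\item every vertex of $G_P$ outside $\partial P$ is satisfied;
\item every matching vertex in $\partial P$ has degree at most $1$;
\item the vertices of odd degree in $\partial P$ are exactly those of $X$.
\end{itemize}
If there is no such set, $F_P(X)=\infty$. We order $\partial P$ by identifiers and call $F_P$ the
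\emph{table} of $P$. The same definition applies to any graph with vertex types and an ordered boundary.

\begin{named}{Table Lemma}
The graphs with $k\ge1$ boundary vertices, at most $3n$ edges and integer weights of absolute value at
most $W$ have at most $2^{O(k^2(k+\log(nW)))}$ different tables.
\end{named}

\begin{proof}
\emph{Reduction to perfect matchings.} We build a multigraph with node set $V'$ and $k+1$
\emph{terminals}. A matching vertex stays a single node, which is a terminal if the vertex is on the
boundary. A parity vertex becomes a clique with one node for each incident edge. For a vertex off the
boundary, we add a node to the clique if needed, so that its size has the required parity. For a
boundary vertex, we add a node if needed to make the size even, and then add a terminal. The vertices of
type ``at most $1$'' off the boundary form one more clique, together with a terminal $t_0$. Clique edges
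have weight $0$, and each original edge joins its two nodes with its own weight.

Delete the terminals of the boundary vertices outside $X$, and either keep or delete $t_0$. The original
edges of the perfect matchings of these two graphs are exactly the edge sets admitted for $X$. So the
table is determined by the function $\phi$ that maps each set $Y$ of terminals to the least weight of a
perfect matching on $V'\setminus Y$. Its finite values lie in $[-B,B]$, where $B=3nW$. It suffices to
count the functions $\phi$ that are finite for some set $Y_0$.

\emph{Determinants.} Choose algebraically independent reals $\xi_e$, and let $\eps>0$. Let $A$ be the
skew-symmetric matrix in which each edge $e=uv$ with $u<v$ adds $\xi_e\eps^{w(e)}$ to the entry $(u,v)$.
Then $\det A[V'\setminus Y]$ is the square of a signed sum over the perfect matchings on
$V'\setminus Y$, in which no terms cancel. It is $0$ if $\phi(Y)=\infty$. Otherwise, for all small enough
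$\eps<1$,
\[
  \eps^{2\phi(Y)+1}<\det A[V'\setminus Y]<\eps^{2\phi(Y)-1}.
\]
Fix an $\eps$ that works for all $Y$. By (A1), there are a real number $a$ and a
$(k+1)\times(k+1)$ matrix $\Omega$ such that
$\det A[V'\setminus Y]=a\det\Omega[Y\triangle Y_0]$ for all sets $Y$ of terminals.

\emph{Counting.} So $\phi$ is determined by $Y_0$ and by the signs of
\[
  \eps^{2B+1}\,a\det\Omega[Z]-\eps^{2i},\qquad Z\text{ a set of terminals},\quad 0\le i\le2B+1 .
\]
These are $2^{k+1}(2B+2)$ fixed polynomials of degree $O(B+k)$ in the $(k+1)^2+2$ variables $\Omega$,
$a$ and $\eps$. The bound follows from (A2).
\end{proof}

\subsection{The algorithm}

For each $k$, every vertex can list all the tables of the Table Lemma by exhaustive search, in the same
order. For $k=O(D\log n)$, a position in this list has $\Ot(D^3)$ bits.

\begin{algorithm}[t]
\caption{\Factor{}: an optimal solution of the factor problem}\label{alg:factor}
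\begin{algorithmic}[1]
\Require embedded planar network with vertex types and integer weights of polynomial size
\Ensure every vertex learns the optimal value and its edges in an optimal solution
\State Compute the pieces of the Decomposition Lemma
\For{each depth, from the bottom to the top, and all its pieces $P$ in parallel}
  \State The leader of $P$ computes $F_P$, from its edges or from the tables of its children
  \State It sends $\partial P$, the types in $\partial P$ and the index of $F_P$ to the leader of the parent
\EndFor
\State The root broadcasts its only entry, and stops the algorithm if it is $\infty$
\For{each depth, from the top to the bottom, and all its pieces $P$ in parallel}
  \State Given its set $X$, the leader of $P$ sends optimal sets $X_i$ to its children, or selects its edges
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the Upper Bound Theorem]
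\emph{The factor problem.} We run \Factor{} (Algorithm~\ref{alg:factor}). Let $P$ have the children
$P_i$. A vertex of $G_P$ that lies in no $\partial P_i$ is off the boundary of $P$, and all its edges are
owned by one child. For another vertex $v$, and sets $X_i\subseteq\partial P_i$, the number of indices
$i$ with $v\in X_i$ is the degree of $v$ if $v$ is a matching vertex. In any case it has the parity of
that degree. So $F_P(X)$ is the minimum of $\sum_iF_{P_i}(X_i)$ over the choices that satisfy the three
conditions for $X$, and the leader can check these conditions once it has collected $\partial P$. The
root has an empty boundary, so its entry is the optimum. A leader receives $O(\log n)$ messages of
$\Ot(D^3)$ bits, pipelined over the tree of $G_P$. Each edge serves at most two pieces per depth, and
there are $O(\log n)$ depths. The total is $\Ot(D^3)$ rounds.

\emph{Matchings, joins and paths.} Weighted matchings and $T$-joins are factor problems, after negating
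the weights for maximization. For a shortest path, compute a minimum $\{s,t\}$-join with the weights
$3nw+1$. With these weights every cycle is positive, so the join is a single path. A path has fewer than
$3n$ edges, so this path is also shortest for $w$.

\emph{Cuts.} The cuts of $G$ are the edge sets that meet every face an even number of times, counted with
multiplicity. Give each $E_C$ edge of $\hat G$ the negated weight of its edge of $G$, give the $E_R$
edges the weight $0$, and give the $E_S$ edges the weight $3nW+1$. Subdivide every edge twice to make the
graph simple, keeping its weight on one of the three parts. Now solve the factor problem in which all
vertices are even. An optimal solution uses no $E_S$ edge, so its $E_C$ edges form a cut of $G$.
Conversely, the $E_C$ edges of any cut can be completed to a solution by $E_R$ edges, on each face cycle
separately. So we obtain a maximum cut, and the vertices find their sides by parity along a breadth-first
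tree.
\end{proof}

\section{Open questions}\label{sec:open}

\begin{itemize}
\item What is the right exponent of $D$ for these problems? Our bounds leave the range from $1+c$ to $3$.
\item Does an unweighted maximum matching take $\Ot(D)$ rounds in non-bipartite planar networks? Our
  crossings need weights, and for matchings we do not know how to remove them.
\item Is there an algorithm with $(D\log n)^{O(1)}$ rounds and polynomial local computation for the
  weighted problems? An efficiently usable encoding of the tables would give one.
\item Does the upper bound extend to all networks that exclude a fixed minor? The Table Lemma does not
  use planarity, but the decomposition does.
\end{itemize}

\section*{Use of AI}

The results and the text were produced by an AI system. The proofs have not been machine-checked, tested
numerically or read by a human expert.

\begin{thebibliography}{CKPSSY21}\small
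\bibitem[ACK20]{ACK20} A. Abboud, V. Cohen-Addad, P. N. Klein. New hardness results for planar graph
  problems in P and an algorithm for sparsest cut. STOC 2020.
\bibitem[ADPW25]{ADPW25} Y. Abd-Elhaleem, M. Dory, M. Parter, O. Weimann. Distributed maximum flow in
  planar graphs. PODC 2025.
\bibitem[B46]{B46} F. A. Behrend. On sets of integers which contain no three terms in arithmetical
  progression. Proc. Natl. Acad. Sci. USA 32, 1946.
\bibitem[B89]{B89} C. H. Bennett. Time/space trade-offs for reversible computation. SIAM J. Comput. 18,
  1989.
\bibitem[CFKMP21]{CFKMP21} A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, T. Pitassi.
  Query-to-communication lifting using low-discrepancy gadgets. SIAM J. Comput. 50, 2021.
\bibitem[CKPSSY21]{CKPSSY21} L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, H. Yu. Almost optimal
  super-constant-pass streaming lower bounds for reachability. STOC 2021.
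\bibitem[DHK12]{DHK12} A. Das Sarma, S. Holzer, L. Kor, A. Korman, D. Nanongkai, G. Pandurangan, D.
  Peleg, R. Wattenhofer. Distributed verification and hardness of distributed approximation. SIAM J.
  Comput. 41, 2012.
\bibitem[EV18]{EV18} D. Eppstein, V. V. Vazirani. NC algorithms for perfect matching and maximum flow in
  one-crossing-minor-free graphs. arXiv:1802.00084.
\bibitem[F66]{F66} M. E. Fisher. On the dimer solution of planar Ising models. J. Math. Phys. 7, 1966.
\bibitem[GH16]{GH16} M. Ghaffari, B. Haeupler. Distributed algorithms for planar networks I: planar
  embedding. PODC 2016.
\bibitem[GO16]{GO16} V. Guruswami, K. Onak. Superlinear lower bounds for multipass graph processing.
  Algorithmica 76, 2016.
\bibitem[H75]{H75} F. Hadlock. Finding a maximum cut of a planar graph in polynomial time. SIAM J.
  Comput. 4, 1975.
\bibitem[H03]{H03} W. Hesse. Directed graphs requiring large numbers of shortcuts. SODA 2003.
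\bibitem[HLMT26]{HLMT26} G. Hoppenworth, G. Z. Li, S. Mahabadi, J. Tarnawski. Semi-streaming reachability
  and shortest paths in $n^{1/3+o(1)}$ passes. arXiv:2611.05061.
\bibitem[IKNS22]{IKNS22} T. Izumi, N. Kitamura, T. Naruse, G. Schwartzman. Fully polynomial-time
  distributed computation in low-treewidth graphs. arXiv:2205.14897.
\bibitem[K11]{K11} R. Kulkarni. On the power of isolation in planar graphs. ACM Trans. Comput. Theory 3,
  2011.
\bibitem[LP19]{LP19} J. Li, M. Parter. Planar diameter via metric compression. STOC 2019.
\bibitem[LTY26]{LTY26} H. Le, H. Tierno, S. Yang. Planar embedding of Okamura-Seymour quasimetrics in
  polynomial time with an application to distributed SSSP. arXiv:2606.31192.
\bibitem[N18]{N18} P. Nelson. Almost all matroids are nonrepresentable. Bull. London Math. Soc. 50, 2018.
\bibitem[P20]{P20} M. Parter. Distributed planar reachability in nearly optimal time. DISC 2020.
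\bibitem[PR93]{PR93} R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. C. R.
  Acad. Sci. Paris 316, 1993.
\bibitem[PR00]{PR00} D. Peleg, V. Rubinovich. A near-tight lower bound on the time complexity of
  distributed minimum-weight spanning tree construction. SIAM J. Comput. 30, 2000.
\bibitem[S26a]{S26a} S. Senge. Exact shortest paths and maximum flow in planar networks in the CONGEST
  model. arXiv:2611.02256.
\bibitem[S26b]{S26b} S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141.
\bibitem[T00]{T00} M. J. Tsatsomeros. Principal pivot transforms: properties and applications. Linear
  Algebra Appl. 307, 2000.
\bibitem[W23]{W23} M. Wahlstr\"om. Representative set statements for delta-matroids and the Mader
  delta-matroid. arXiv:2306.03605.
\bibitem[W68]{W68} H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer.
  Math. Soc. 133, 1968.
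\end{thebibliography}

% Correction: the empty table environment in the subsection "Results" is a typesetting slip.
% Delete it; the following table takes its place.
\begin{table}[h]\centering\small
\begin{tabular}{lll}
\toprule
Problem & $O(D\cdot n^c)$ rounds are impossible for & Upper bound\\
\midrule
Shortest $st$-path, no negative cycle & weights in $\{-1,\dots,n\}$ & $\Ot(D^3)$\\
Minimum $T$-join & weights in $\{0,\dots,n\}$ & $\Ot(D^3)$\\
Minimum-weight perfect matching & weights in $\{0,1,2,3\}$ & $\Ot(D^3)$\\
Maximum-weight matching & weights of size $O(n)$ & $\Ot(D^3)$\\
Maximum cut & unit weights & $\Ot(D^3)$\\
\bottomrule
\end{tabular}
\caption{Results for undirected planar networks. The upper bounds hold for integer weights of polynomial
size, with unbounded local computation.}
\label{tab:results}
\end{table}

\end{document}
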